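\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newtheorem{asu}{Assumption}

\newcommand{\cl}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\E}{\bb{E}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\begin{center}
{\LARGE\bf Truncation and exceptional sample sizes in\\[4pt] empirical limit theorems for Wiener chaos}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bai and Chen proved that, in a triangular array scheme, a series of multiple empirical integrals converges weakly to a Wiener chaos expansion if the truncation level grows slowly enough. Under their assumptions we show that any truncation tending to infinity, or no truncation, gives convergence outside a set of sample sizes that is thin in the sense of Riesz capacity. For uniform sampling from regularly growing sets, thin sets have summable reciprocals, and every thin set is exceptional for some choice of integrands. We also determine which non-decreasing weights on the chaos norms guarantee convergence along all sample sizes.
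\end{abstract}

Mathematics Subject Classification (2020) 60F05 (1st); 60H05, 31C15 (2nd)

\section{Introduction}\label{s:intro}

For each $n\in\bb N_+=\{1,2,\ldots\}$, let $X_{n,1},\ldots,X_{n,n}$ be an i.i.d.\ sample from a distribution $P_n$ on a measurable space $(E,\cl E)$. Suppose that $a_n\to\infty$, $a_n=o(n)$, and that $(n/a_n)P_n$ increases to a non-atomic, $\sigma$-finite, infinite measure $\mu$. The normalized empirical measure
\[
W_n=a_n^{-1/2}\sum_{i=1}^n(\delta_{X_{n,i}}-P_n)
\]
then converges in finite-dimensional distributions to a Brownian random measure $W$ with control measure $\mu$. Write $I_k^{(n)}$ and $I_k$ for the $k$-fold off-diagonal integrals with respect to $W_n$ and $W$. Given symmetric integrands $h=(h^{(k)})_{k\ge0}$ with $\sum_k k!\|h^{(k)}\|^2_{L^2(\mu^k)}<\infty$, we ask for which truncation levels $K_n\to\infty$ one has
\begin{equation}\label{eq:goal}
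S_{n,K_n}(h):=\sum_{k=0}^{K_n}I_k^{(n)}(h^{(k)})\ \Rightarrow\ S(h):=\sum_{k=0}^\infty I_k(h^{(k)}).
\end{equation}

This problem was introduced by Bai and Chen \cite{BC}. Their main result, \cite[Theorem 3.2]{BC}, gives \eqref{eq:goal} for some unspecified sequence $K_n$ depending on $h$. They also obtain the rate $K_n=O([\ln(n/a_n)]^{1-\epsilon})$ when $P_n$ is a normalized restriction of $\mu$ and all the integrands are supported in one fixed sampling window \cite[Proposition 3.4]{BC}. We know of no later improvement of these results. Multiple empirical integrals for a fixed distribution were studied by Major \cite{Major} and by Boistard and del Barrio \cite{BdB}. Milesis and Zheng \cite{MZ} recently compared Poisson and Gaussian integrals of a fixed order. Infinite chaos series arise as limits in the theorem of Dynkin and Mandelbaum \cite{DM} on symmetric statistics. There the terms are orthogonal for each $n$, so the tail of the series is under control. The integrals $I_k^{(n)}$ are only asymptotically orthogonal, which is the reason for the truncation in \cite{BC}.

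Our main result, Theorem \ref{thm:main}, needs no additional condition on $h$ and allows every $K_n\to\infty$, including $K_n=\infty$. It states that \eqref{eq:goal} holds, together with convergence of second moments, as $n\to\infty$ outside a set $\cl N$ that is \emph{thin}, meaning that a certain series of Riesz capacities converges. For instance, if $a_n=n^\alpha$ with $0<\alpha<1$, then for every $h$ the untruncated series converges outside a set with
\[
\sum_{n\in\cl N}\frac1n<\infty .
\]
Theorem \ref{thm:converse} shows that thinness is the exact condition when $P_n$ is the normalized restriction of $\mu$ to regularly growing sets. For every thin set there is then an $h$ for which even tightness fails along each infinite subset.

Two further results concern all sample sizes. Theorem \ref{thm:weights} gives a necessary and sufficient condition, on the array and on non-decreasing weights $w_k$, for \eqref{eq:goal} to hold whenever $\sum_k w_kk!\|h^{(k)}\|^2<\infty$. Proposition \ref{prop:rate} gives an explicit admissible rate for every $h$. It contains \cite[Theorem 3.2]{BC} and removes the logarithmic restriction from \cite[Proposition 3.4]{BC}.

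The key step is a second moment inequality that is uniform in the order of the chaos (Proposition \ref{prop:key}). Its proof combines three known tools: Poissonization, which was applied to symmetric statistics in \cite{DM}; Mehler's formula on Poisson space \cite{LPS}; and the martingale decomposition of the empirical process \cite{Khm}. Our use of equilibrium measures follows the classical treatment of exceptional sets for Fourier series due to Beurling and to Salem and Zygmund; see \cite{Carleson}.

Section \ref{s:prelim} contains the preliminaries. The results are stated in Section \ref{s:main} and proved in Section \ref{s:proofs}.

\section{Preliminaries}\label{s:prelim}

\subsection{Notations and basic assumptions}

For a measure $m$, we write $m(f)=\int f\,dm$, and $m^k$ is the product measure. Lebesgue measure is denoted by $\Leb$ and the norm of $L^2(\bb P)$ by $\|\cdot\|_2$. The notation $Y_n\Rightarrow_2Y$ means that $Y_n\Rightarrow Y$ and $\E Y_n^2\to\E Y^2<\infty$. Equivalently, $d_2(Y_n,Y)\to0$, where $d_2$ is the quadratic Wasserstein distance between the laws. The positive constants $c$ and $C$ may change from line to line, and are absolute unless stated otherwise.

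The following assumption is that of \cite{BC}, and is in force throughout.

\begin{asu}\label{asu1}
The measure $\mu$ on $(E,\cl E)$ is non-atomic and $\sigma$-finite, and $\mu(E)=\infty$. The positive numbers $a_n$ satisfy $a_n\to\infty$ and $a_n=o(n)$. The measures $\mu_n=(n/a_n)P_n$ increase setwise to $\mu$.
\end{asu}

We set
\[
m_n=n/a_n=\mu_n(E),\qquad x_n=\ln m_n,\qquad \rho_n=d\mu_n/d\mu\in[0,1],\qquad \theta_n=P_n(1-\rho_n).
\]
Thus $m_n\nearrow\infty$. The next assumption is needed only for the converse, Theorem \ref{thm:converse}.

\begin{asu}\label{asu2}
There are sets $E_n\nearrow E$ with $\mu_n=\mu(\cdot\cap E_n)$, and constants $c_1,c_2>0$ with $c_1/n\le x_{n+1}-x_n\le c_2/n$ for all $n$.
\end{asu}

The condition on $x_n$ holds if $a_n=n^\alpha$, $0<\alpha<1$.

It is convenient to interpolate the measures $\mu_n$ linearly. With $m_0=0$ and $\mu_0=0$, define
\begin{equation}\label{eq:Q}
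Q_t=\frac{\mu_n-\mu_{n-1}}{m_n-m_{n-1}}\quad\text{for } m_{n-1}<t\le m_n,\qquad \bar\mu_t=\int_0^tQ_s\,ds .
\end{equation}
Each $Q_t$ is a probability measure, and $\bar\mu_{m_n}=\mu_n$.

\subsection{Multiple stochastic integrals}

Symmetrizing an integrand changes none of the integrals below, so we take all integrands to be symmetric. For $h=(h^{(k)})_{k\ge0}$, with $h^{(0)}$ a constant, and for a measure $m$ on $E$, put
\[
\|h\|_m^2=\sum_{k\ge0}k!\,\|h^{(k)}\|^2_{L^2(m^k)} .
\]
Let $H$ be the Hilbert space with norm $\|h\|_H=\|h\|_\mu$. For $h\in H$ the series $S(h)$ converges in $L^2(\bb P)$, and $\|S(h)\|_2=\|h\|_H$; see \cite[Section 1.1.2]{Nualart}. We write $h_{>M}$ for $h$ with the integrands of order at most $M$ replaced by zero.

For a finite configuration $\xi=\sum_i\delta_{z_i}$ and a symmetric $f\in L^2(\mu_n^k)$, set
\begin{equation}\label{eq:def}
I_k^{(n)}(f;\xi)=a_n^{-k/2}\sum_{j=0}^k\binom kj(-n)^{k-j}\sum_{i_1,\ldots,i_j\ \mathrm{distinct}}\int f(z_{i_1},\ldots,z_{i_j},u)\,P_n^{k-j}(du).
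\end{equation}
The multiple empirical integral is $I_k^{(n)}(f)=I_k^{(n)}(f;\xi_n)$, where $\xi_n=\sum_{i\le n}\delta_{X_{n,i}}$. Indeed, \eqref{eq:def} is the expansion of the off-diagonal integral with respect to $W_n$. If instead $\eta$ is a Poisson process with intensity $nP_n=a_n\mu_n$, then \eqref{eq:def} is a normalized multiple Poisson integral. By \cite[Lemma 3.1]{Last},
\begin{equation}\label{eq:iso}
\E\Big(\sum_{k\le K}I_k^{(n)}(h^{(k)};\eta)\Big)^2=\sum_{k\le K}k!\,\|h^{(k)}\|^2_{L^2(\mu_n^k)} .
\end{equation}
For bounded $g:E\to\bb R$, formula \eqref{eq:def} gives
\begin{equation}\label{eq:gen}
\sum_{k\ge0}\frac{v^k}{k!}\,a_n^{k/2}I_k^{(n)}(g^{\otimes k};\xi)=e^{-vnP_n(g)}\prod_i\big(1+vg(z_i)\big).
\end{equation}

Define numbers $b_k(n)$, which are values of normalized Charlier polynomials, by
\begin{equation}\label{eq:b}
(1+v/\sqrt n)^ne^{-v\sqrt n}=\sum_{k\ge0}b_k(n)\frac{v^k}{\sqrt{k!}} .
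\end{equation}
Equivalently, with $(n)_j=n(n-1)\cdots(n-j+1)$,
\begin{equation}\label{eq:b2}
n^{k/2}\sqrt{k!}\,b_k(n)=\sum_{j=0}^k\binom kj(-n)^{k-j}(n)_j .
\end{equation}
Hence \eqref{eq:def} yields (compare \cite[Lemma 1]{Major})
\begin{equation}\label{eq:mean}
\E I_k^{(n)}(f)=\sqrt{k!}\,b_k(n)\,m_n^{-k/2}\mu_n^k(f).
\end{equation}
If $f$ is constant, then $I_k^{(n)}(f)$ is deterministic.

Finally, for $h\in H$ let $\sigma_h(t)=\|h\|^2_{\bar\mu_t}$. This function is non-decreasing and bounded by $\|h\|_H^2$. Insert \eqref{eq:Q} in each variable and single out the largest of the $k$ time parameters. This shows that $\sigma_h$ is absolutely continuous, with
\begin{equation}\label{eq:sigma}
\sigma_h'(t)=\sum_{k\ge1}k\,k!\,(Q_t\otimes\bar\mu_t^{k-1})\big((h^{(k)})^2\big).
\end{equation}
On the logarithmic scale we use
\[
\varphi_h(x)=\big(e^x\sigma_h'(e^x)\big)^{1/2},\qquad\text{so that}\quad\int_{\bb R}\varphi_h^2\,dx\le\|h\|_H^2 .
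\]
By \eqref{eq:sigma}, $\varphi_{g+h}\le\varphi_g+\varphi_h$. Also $\varphi_g\le\varphi_h$ if $|g^{(k)}|\le|h^{(k)}|$ for all $k$.

\subsection{Capacity and thin sets}

For a finite measure $\nu$ on $\bb R$, let $U\nu(x)=\int|x-y|^{-1/2}\nu(dy)$. The Riesz capacity of a compact set $A\subset\bb R$ is
\[
\Cp(A)=\big(\inf\{\nu(U\nu):\ \nu\text{ is a probability measure on }A\}\big)^{-1},\qquad\Cp(\emptyset)=0 .
\]
We only need sets $A$ that are finite unions of non-degenerate compact intervals. By Frostman's theorem \cite[Chapter II]{Landkof}, such a set carries an \emph{equilibrium measure} $\nu_A$ with
\begin{equation}\label{eq:equil}
\nu_A(A)=\Cp(A),\qquad U\nu_A\ge1\ \text{ a.e. on }A,\qquad U\nu_A\le\sqrt2\ \text{ on }\bb R .
\end{equation}
The last bound follows from $U\nu_A\le1$ on the support, by comparing any point with a nearest point of the support. If $A=\bigcup_iB_i$ with intervals $B_i$, then
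\begin{equation}\label{eq:capbounds}
c\Leb(A)^{1/2}\le\Cp(A)\le\sqrt2\sum_i\Leb(B_i)^{1/2}.
\end{equation}
For the first inequality, test with the uniform distribution on $A$. For the second, note that $\nu_A(B_i)\le\Leb(B_i)^{1/2}\sup U\nu_A$.

\begin{defn}\label{def:thin}
A \emph{truncation sequence} is a sequence $K_n\in\bb N_+\cup\{\infty\}$ with $K_n\to\infty$. Given such a sequence and $\cl N\subset\bb N_+$, put $\Delta_n=1/(K_n\wedge n)$, $J_n=[x_n-\Delta_n,x_n]$ and
\[
A_j=\bigcup\{J_n:\ n\in\cl N,\ j\le x_n<j+1\}\subset[j-1,j+1],\qquad j\in\bb Z .
\]
We call $\cl N$ \emph{thin for $(K_n)$} if $\sum_j\Cp(A_j)<\infty$.
\end{defn}

\begin{rem}\label{rem:thin}
By \eqref{eq:capbounds}, $\cl N$ is thin if $\sum_{n\in\cl N}\Delta_n^{1/2}<\infty$. In the other direction, suppose that $x_{n+1}-x_n\ge c_1/n$ for all $n$, where $0<c_1\le1$. The intervals $(x_n-c_1/n,x_n]\subset J_n$ are then disjoint, so every thin set satisfies
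\[
c_1\sum_{n\in\cl N}\frac1n\le\sum_j\Leb(A_j)\le C\sum_j\Cp(A_j)^2<\infty .
\]
Some such condition is needed here: if the distinct values of $m_n$ are very sparse, $\bb N_+$ itself may be thin.
\end{rem}

\section{Main results}\label{s:main}

For each $n$ and $h\in H$, the untruncated series $S_{n,\infty}(h)$ converges in $L^2(\bb P)$; see Lemma \ref{lem:crude}. Thus $S_{n,K_n}(h)$ is defined for every truncation sequence.

\begin{thm}\label{thm:main}
Suppose Assumption \ref{asu1} holds. Let $h\in H$ and let $(K_n)$ be a truncation sequence. There is a set $\cl N$, thin for $(K_n)$, such that
\[
S_{n,K_n}(h)\Rightarrow_2S(h)\qquad\text{as }n\to\infty,\ n\notin\cl N .
\]
The same set serves for all truncation sequences $K_n'\le K_n$.

In particular, if $\inf_n n(x_{n+1}-x_n)>0$, then for each $h\in H$ there is one set $\cl N$ with $\sum_{n\in\cl N}1/n<\infty$ outside which the convergence holds for all truncation sequences, including $K_n\equiv\infty$.
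\end{thm}

The proof is in Section \ref{s:limit}. The next result, proved in Section \ref{s:conv}, shows that under Assumption \ref{asu2} the class of thin sets cannot be reduced.

\begin{thm}\label{thm:converse}
Suppose Assumptions \ref{asu1} and \ref{asu2} hold. Let $(K_n)$ be a truncation sequence and let $\cl N$ be thin for $(K_n)$. Then there is $h\in H$ such that $\{S_{n,K_n}(h):n\in\cl N'\}$ is not tight for any infinite $\cl N'\subset\cl N$.
\end{thm}

We now turn to convergence along all sample sizes. For a non-decreasing sequence of weights $w_k\ge1$, let $H_w$ be the Hilbert space of those $h\in H$ for which
\[
\|h\|_{H_w}^2=\sum_{k\ge0}w_k\,k!\,\|h^{(k)}\|^2_{L^2(\mu^k)}<\infty .
\]

\begin{thm}\label{thm:weights}
Suppose Assumption \ref{asu1} holds, and let $w_k\ge1$ be non-decreasing. The following are equivalent.
\begin{enumerate}[(a)]
\item For every truncation sequence and every $h\in H_w$, $S_{n,K_n}(h)\Rightarrow_2S(h)$ as $n\to\infty$.
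\item There is a truncation sequence such that $\{S_{n,K_n}(h)\}_{n\ge1}$ is tight for every $h\in H_w$.
\item $\liminf_n\theta_n>0$, or $\sum_{k\ge1}1/(w_k\sqrt k)<\infty$.
\end{enumerate}
\end{thm}

Taking $w_k\equiv1$, we see that the sequence $K_n$ in \cite[Theorem 3.2]{BC} can be chosen independently of $h$ if and only if $\liminf_n\theta_n>0$, and that no truncation is needed in that case. Taking $w_k=k+1$, we see that no truncation is needed when $S(h)$ has a square integrable Malliavin derivative. The critical growth $w_k\approx\sqrt k$ corresponds to half a derivative, as in trace theorems on Wiener space (cf.\ \cite{CL}).

For a general $h\in H$, an admissible rate can be read off from
\[
\varepsilon_n(h)=\big(\sigma_h(m_n)-\sigma_h(m_n/e)\big)^{1/2},
\]
which always tends to zero.

\begin{prop}\label{prop:rate}
Suppose Assumption \ref{asu1} holds and $h\in H$. If a truncation sequence satisfies $(K_n\wedge n)\,\varepsilon_n(h)^4\to0$, then $S_{n,K_n}(h)\Rightarrow_2S(h)$ as $n\to\infty$. In particular, every truncation sequence is admissible if $\mu_n=\mu(\cdot\cap E_n)$ with $E_n\nearrow E$ and, for some $n_0$, each $h^{(k)}$ with $k\ge1$ vanishes outside $E_{n_0}^k$.
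\end{prop}

Theorem \ref{thm:weights} and Proposition \ref{prop:rate} are proved in Section \ref{s:limit}.

\begin{exam}
Let $\mu$ be Lebesgue measure on $[0,\infty)$, let $a_n=\sqrt n$, and take $K_n\equiv\infty$.

First let $P_n$ be uniform on $[0,\sqrt n]$, as in \cite[Example 3.5]{BC}. Then Assumption \ref{asu2} holds and $\theta_n=0$. The cubes form a thin set by Remark \ref{rem:thin}. So there is $h\in H$ for which \eqref{eq:goal} fails along every infinite set of cubes.

The squares do not form a thin set. For them, $A_j$ is the union of the intervals $[\ln i-i^{-2},\ln i]$ with $N\le i<eN$, where $N=e^j$. The average $\nu$ of the uniform distributions on these intervals satisfies
\[
\nu(U\nu)\le CN^{-2}\Big(N^2+\sum_{i\ne i'}(|i-i'|/N)^{-1/2}\Big)\le C,
\]
so $\Cp(A_j)\ge c$ for large $j$. Hence, for every $h\in H$, \eqref{eq:goal} holds along some infinite set of squares.

Now let $P_n$ be exponential with mean $\sqrt n$. Then $\rho_n(z)=e^{-z/\sqrt n}$ and $\theta_n=1/2$. The untruncated series therefore converges along all $n$, for every $h\in H$.
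\end{exam}

\section{Proofs}\label{s:proofs}

\subsection{Moment bounds for series of multiple empirical integrals}

Let $\Pi_\ell(j)=e^{-\ell}\ell^j/j!$ for $j\ge0$, and $\Pi_\ell(j)=0$ for $j<0$. Stirling's formula gives $\Pi_n(n)\ge cn^{-1/2}$. For all $\ell>0$ and $j\in\bb Z$,
\begin{equation}\label{eq:pois}
\Pi_\ell(j)\le C\ell^{-1/2},\qquad \frac j\ell\,\Pi_\ell(j)\le C\ell^{-1/2},\qquad\Big(\frac j\ell-1\Big)^2\Pi_\ell(j)\le C\ell^{-3/2}.
\end{equation}
Indeed, by Fourier inversion the differences of $\Pi_\ell$ of order $r=0,2$ are bounded by $\int_{-\pi}^\pi|\omega|^re^{-\ell(1-\cos\omega)}d\omega\le C\ell^{-(r+1)/2}$. It remains to use $(j/\ell)\Pi_\ell(j)=\Pi_\ell(j-1)$ and
\[
(j/\ell-1)^2\Pi_\ell(j)=\Pi_\ell(j)-2\Pi_\ell(j-1)+\Pi_\ell(j-2)+\ell^{-1}\Pi_\ell(j-1).
\]

\begin{lem}\label{lem:crude}
If $\|h\|_{\mu_n}<\infty$, then $S_{n,\infty}(h)$ converges in $L^2(\bb P)$, and for $K\in\bb N_+\cup\{\infty\}$,
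\begin{equation}\label{eq:crude}
\|S_{n,K}(h)\|_2\le C(K\wedge n)^{1/4}\|h\|_{\mu_n}.
\end{equation}
This holds for any probability measure $P_n$ on any measurable space, with $\mu_n=(n/a_n)P_n$. Under Assumption \ref{asu1}, if $\theta_n>0$ and $h\in H$, then also
\begin{equation}\label{eq:theta}
\|S_{n,K}(h)\|_2\le C\theta_n^{-1/4}\|h\|_H .
\end{equation}
\end{lem}

\begin{proof}
A Poisson process $\eta$ with intensity $nP_n$, conditioned on $\eta(E)=n$, has the law of $\xi_n$. So \eqref{eq:iso} gives, for finite $K$,
\[
\E S_{n,K}(h)^2\le\Pi_n(n)^{-1}\|h\|^2_{\mu_n}\le C\sqrt n\,\|h\|^2_{\mu_n}.
\]
Applied to $h_{>M}$, this shows that the series converges. It also gives \eqref{eq:crude} for $K\ge n$. For the remaining claims we may assume $K<\infty$.

Let $r:E\to[0,1]$ be measurable and $P_n$-a.e.\ positive. Take independent Poisson processes $\eta_0,\eta_1,\eta_2$ with intensities $nr\,dP_n$, $n(1-r)\,dP_n$ and $n(1-r)\,dP_n$. Put $\eta=\eta_0+\eta_1$ and $\eta'=\eta_0+\eta_2$. We use Mehler's formula in the form
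\[
\E\big[I_k^{(n)}(f;\eta')\mid\eta\big]=I_k^{(n)}(r^{\otimes k}f;\eta).
\]
To check it, note that, given $\eta$, the process $\eta_0$ keeps each point $z$ of $\eta$ independently with probability $r(z)$. The conditional expectation of the right side of \eqref{eq:gen} at $\eta'$ is therefore the same expression at $\eta$, with $rg$ in place of $g$. This proves the formula for $f=g^{\otimes k}$. It extends to all symmetric $f$ by linearity, density and \eqref{eq:iso}.

Let $F=\sum_{k\le K}I_k^{(n)}(h^{(k)}/r^{\otimes k};\eta')$, assuming that these integrands are square integrable. We apply Jensen's inequality, the independence of $\eta_1$ from $(\eta_0,\eta_2)$, and then \eqref{eq:pois} and \eqref{eq:iso}:
\begin{align*}
\E S_{n,K}(h)^2&\le\frac{\E[F^2\,\bb I\{\eta(E)=n\}]}{\Pi_n(n)}\le\frac{\max_j\Pi_{nP_n(1-r)}(j)}{\Pi_n(n)}\,\E F^2\\
&\le\frac{C}{\sqrt{P_n(1-r)}}\sum_{k\le K}k!\,\|h^{(k)}/r^{\otimes k}\|^2_{L^2(\mu_n^k)}.
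\end{align*}
The choice $r=e^{-1/K}$ completes the proof of \eqref{eq:crude}. For $r=\sqrt{\rho_n}$, the last sum is at most $\|h\|_H^2$ and $P_n(1-r)\ge\theta_n/2$. This proves \eqref{eq:theta}.
\end{proof}

The next bound replaces the factor $(K\wedge n)^{1/4}$ by two potentials of $\varphi_h$. With $\Delta=1/(K\wedge n)$, define
\[
\Lambda_{n,K}(h)=\bigg(\int_0^1\frac{\varphi_h(x_n-u)^2}{(u+\Delta)^{1/2}}\,du\bigg)^{1/2}+\int_0^1\frac{\varphi_h(x_n-u)}{(u+\Delta)^{3/4}}\,du .
\]

\begin{prop}\label{prop:key}
For all $h\in H$, $n\in\bb N_+$ and $K\in\bb N_+\cup\{\infty\}$,
\[
\|S_{n,K}(h)\|_2\le C\big(\|h\|_H+\Lambda_{n,K}(h)\big).
\]
\end{prop}

\begin{proof}
By Lemma \ref{lem:crude} and the monotonicity of $\varphi_h$ in $h$, we may assume that $K<\infty$, that the integrands are bounded, and that they vanish for $k>K$. Write $a=a_n$, $m=m_n$ and $t_*=me^{-\Delta}$.

\medskip\noindent\textbf{Step 1. Adding a time coordinate.}
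Let $(X_i,T_i)$, $i\le n$, be i.i.d.\ on $E\times(0,m]$ with law $m^{-1}Q_t(dz)\,dt$, and let $\xi=\sum_i\delta_{(X_i,T_i)}$. Then $X_i$ has law $P_n$ and $T_i$ is uniform. Regard $h^{(k)}$ as a function on the enlarged space that does not depend on the times. By \eqref{eq:def}, this leaves the law of $S_{n,K}(h)$ unchanged.

Let $g^{(k)}$ be $h^{(k)}$ multiplied by the indicator that all $k$ times are at most $t_*$, with $g^{(0)}=h^{(0)}$. The squared norm of $h-g$ with respect to $Q_t(dz)\,dt$ is $\sigma_h(m)-\sigma_h(t_*)$. So \eqref{eq:crude}, applied on the enlarged space, gives
\begin{equation}\label{eq:last}
\|S_{n,K}(h-g)\|_2^2\le C\Delta^{-1/2}\int_0^\Delta\varphi_h(x_n-u)^2\,du\le C\Lambda_{n,K}(h)^2 .
\end{equation}

\noindent\textbf{Step 2. Martingale and drift.}
Let $\bb I_{<t}$ be the indicator that all time variables are less than $t$, and put
\[
Y(z,t;\xi)=\sum_{k=1}^Kk\,I_{k-1}^{(n)}\big(h^{(k)}(z,\cdot)\,\bb I_{<t};\xi\big).
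\]
This process is bounded, and predictable for the natural filtration of $\xi$. Almost surely, each measure occurring in \eqref{eq:def} is concentrated on tuples with distinct times. Singling out the largest time and using symmetry, we obtain the pathwise identity
\[
S_{n,K}(g)=h^{(0)}+a^{-1/2}\int_{E\times(0,t_*]}Y(z,t;\xi)\,\big(\xi(dz,dt)-aQ_t(dz)\,dt\big).
\]

Let $R_t$ be the number of $i$ with $T_i\ge t$, and let $\ell_t=a(m-t)=n(1-t/m)$. Each sample point has hazard measure $(m-t)^{-1}Q_t(dz)\,dt$. So $\xi$ has the compensator $a(R_t/\ell_t)Q_t(dz)\,dt$. Consequently $S_{n,K}(g)=h^{(0)}+Z_1+Z_2$, where $Z_1$ is $a^{-1/2}$ times the compensated integral of $Y$, and
\[
Z_2=\sqrt a\int_0^{t_*}\!\!\int_EY(z,t;\xi)\Big(\frac{R_t}{\ell_t}-1\Big)Q_t(dz)\,dt .
\]
The compensator is continuous in time. The isometry for compensated integrals (see \cite{Bremaud} for the martingale calculus of marked point processes) therefore gives
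\[
\E Z_1^2=\int_0^{t_*}\!\!\int_E\E\Big[Y(z,t;\xi)^2\,\frac{R_t}{\ell_t}\Big]Q_t(dz)\,dt .
\]

\noindent\textbf{Step 3. Comparison with a Poisson process.}
Let $\eta$ be a Poisson process on $E\times(0,m]$ with intensity $aQ_t(dz)\,dt$. By \eqref{eq:iso} and \eqref{eq:sigma},
\[
\int_E\E\,Y(z,t;\eta)^2\,Q_t(dz)=\sigma_h'(t).
\]
Restricted to $E\times(0,t)$, the law of $\xi$ has density $\Pi_{\ell_t}\big(n-\eta(E\times(0,t))\big)/\Pi_n(n)$ with respect to the law of $\eta$. Since $R_t=n-\xi(E\times(0,t))$, every function $\psi\ge0$ satisfies
\[
\int_E\E\big[Y(z,t;\xi)^2\psi(R_t)\big]Q_t(dz)\le C\sqrt n\,\sigma_h'(t)\sup_{j\ge0}\psi(j)\Pi_{\ell_t}(j).
\]
We take $\psi(j)=j/\ell_t$ and $\psi(j)=(j/\ell_t-1)^2$, and apply \eqref{eq:pois}. For $Z_2$ we first use Minkowski's inequality in $t$ and Jensen's inequality in $z$. With the substitution $t=me^{-u}$, the result is
\begin{align*}
\|Z_1\|_2^2&\le C\int_0^{t_*}\frac{\sigma_h'(t)}{(1-t/m)^{1/2}}\,dt=C\int_\Delta^\infty\frac{\varphi_h(x_n-u)^2}{(1-e^{-u})^{1/2}}\,du,\\
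\|Z_2\|_2&\le\frac C{\sqrt m}\int_0^{t_*}\frac{\sigma_h'(t)^{1/2}}{(1-t/m)^{3/4}}\,dt=C\int_\Delta^\infty\frac{e^{-u/2}\varphi_h(x_n-u)}{(1-e^{-u})^{3/4}}\,du .
\end{align*}
For $\Delta\le u\le1$ we have $1-e^{-u}\ge(u+\Delta)/4$. The range $u>1$ contributes at most $C\|h\|_H^2$ to the first integral and $C\|h\|_H$ to the second. Together with \eqref{eq:last} and $|h^{(0)}|\le\|h\|_H$, this proves the proposition.
\end{proof}

\subsection{Proofs of the limit theorems}\label{s:limit}

\begin{lem}\label{lem:reduce}
Let $h\in H$ and let $(K_n)$ be a truncation sequence. As $n\to\infty$ along any infinite set,
\[
\limsup_nd_2\big(S_{n,K_n}(h),S(h)\big)\le\liminf_{M\to\infty}\limsup_n\|S_{n,K_n}(h_{>M})\|_2\le C\limsup_n\Lambda_{n,K_n}(h).
\]
\end{lem}

\begin{proof}
For fixed $M$ we have $S_{n,M}(h)\Rightarrow_2\sum_{k\le M}I_k(h^{(k)})$. This is \cite[Lemma 4.7 and Proposition 3.1]{BC}, and we recall the reason. For simple integrands vanishing on the diagonals, the two sides are the same polynomial in finitely many variables $W_n(B)$ and $W(B)$ respectively, with $\mu(B)<\infty$. The former converge jointly to the latter by the Lindeberg theorem, and their moments of each order are bounded in $n$. General integrands follow by density and \eqref{eq:crude}.

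By the triangle inequality, the left side in the lemma is therefore at most $\|h_{>M}\|_H+\limsup_n\|S_{n,K_n}(h_{>M})\|_2$. Since $\varphi_{h_{>M}}\le\varphi_h$, Proposition \ref{prop:key} gives
\[
\|S_{n,K_n}(h_{>M})\|_2\le C\big(\|h_{>M}\|_H+\Lambda_{n,K_n}(h)\big).
\]
Now let $M\to\infty$.
\end{proof}

We shall use the following composition formula, which is immediate by scaling:
\begin{equation}\label{eq:comp}
\int_{\bb R}|x-y|^{-3/4}|x-y'|^{-3/4}\,dx=C|y-y'|^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\alpha_j=\int_{j-1}^{j+1}\varphi_h^2\,dx$, so that $\sum_j\alpha_j<\infty$. Choose $\kappa_j>0$ with $\kappa_j\to0$ as $j\to\infty$ and $\sum_j\alpha_j/\kappa_j^2<\infty$. Define
\[
\cl N=\{n:\ \Lambda_{n,K_n}(h)>\kappa_{\lfloor x_n\rfloor}\}.
\]
The quantity $\Lambda_{n,K}(h)$ is non-decreasing in $K$. So Lemma \ref{lem:reduce} gives the convergence outside $\cl N$, for $(K_n)$ and for every smaller truncation sequence.

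It remains to show that $\cl N$ is thin. Let $y\in A_j$, say $y\in J_n$ with $n\in\cl N$ and $\lfloor x_n\rfloor=j$. For $0\le u\le1$ we have $|y-(x_n-u)|\le u+\Delta_n$. Hence
\[
\kappa_j\le\bigg(\int_{j-1}^{j+1}\frac{\varphi_h(x)^2}{|x-y|^{1/2}}\,dx\bigg)^{1/2}+\int_{j-1}^{j+1}\frac{\varphi_h(x)}{|x-y|^{3/4}}\,dx .
\]
Integrate this in $y$ against $\nu=\nu_{A_j}$. By the Cauchy--Schwarz inequality, \eqref{eq:comp} and \eqref{eq:equil},
\begin{align*}
\kappa_j\Cp(A_j)&\le\Cp(A_j)^{1/2}\bigg(\int_{j-1}^{j+1}\varphi_h^2\,U\nu\,dx\bigg)^{1/2}+C\alpha_j^{1/2}\,\nu(U\nu)^{1/2}\\
&\le C\big(\alpha_j\Cp(A_j)\big)^{1/2}.
\end{align*}
Thus $\Cp(A_j)\le C\alpha_j/\kappa_j^2$, which is summable. For the last assertion of the theorem, take $K_n\equiv\infty$ and apply Remark \ref{rem:thin}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
We have $\varepsilon_n(h)^2=\int_0^1\varphi_h(x_n-u)^2du$. The Cauchy--Schwarz inequality gives $\Lambda_{n,K_n}(h)\le C\Delta_n^{-1/4}\varepsilon_n(h)$, and Lemma \ref{lem:reduce} applies. Under the support condition, $\sigma_h$ is constant on $[m_{n_0},\infty)$, so $\varepsilon_n(h)=0$ for large $n$.
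\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
Clearly (a) implies (b).

\emph{(c) implies (a).} By Lemma \ref{lem:reduce}, it suffices to show that $\sup_K\|S_{n,K}(h_{>2^L})\|_2\to0$ as $L\to\infty$, uniformly in large $n$. If $\liminf_n\theta_n>0$, this follows from \eqref{eq:theta}. Otherwise, let $h_{[j]}$ be the part of $h$ with orders in $(2^j,2^{j+1}]$. By \eqref{eq:crude},
\[
\|S_{n,K}(h_{>2^L})\|_2\le C\sum_{j\ge L}2^{j/4}\|h_{[j]}\|_H\le C\Big(\sum_{j\ge L}2^{j/2}/w_{2^j}\Big)^{1/2}\|h\|_{H_w}.
\]
The last series converges by Cauchy's condensation test.

\emph{(b) implies (c).} The maps $h\mapsto S_{n,K_n}(h)$ are linear and continuous from $H_w$ to $L^0(\bb P)$. The bounded subsets of $L^0(\bb P)$ are the tight families. By (b) and the Banach--Steinhaus theorem \cite[Theorems 2.4 and 2.6]{Rudin}, the family
\begin{equation}\label{eq:family}
\{S_{n,K_n}(h):\ n\ge1,\ \|h\|_{H_w}\le1\}
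\end{equation}
is tight. Suppose that (c) fails, and pass to a subsequence along which $\theta_n\to0$.

The left side of \eqref{eq:b} tends to $e^{-v^2/2}$ locally uniformly in $v\in\bb C$. Hence $b_k(n)\to b_k$, where $b_{2j+1}=0$ and $b_{2j}^2=\binom{2j}j4^{-j}\sim(\pi j)^{-1/2}$. As $w$ is monotone and the series in (c) diverges,
\[
B_M:=\Big(\sum_{k\le M}b_k^2/w_k\Big)^{1/2}\to\infty\qquad\text{as }M\to\infty.
\]
Fix $M$ and define
\[
g_n^{(k)}=\frac{b_k}{w_kB_M\sqrt{k!}}\,m_n^{-k/2}\rho_n^{\otimes k}\quad(k\le M),\qquad g_n^{(k)}=0\quad(k>M).
\]
Since $\mu(\rho_n^2)\le m_n$, we have $\|g_n\|_{H_w}\le1$. Moreover,
\[
\|m_n^{-k/2}(1-\rho_n^{\otimes k})\|^2_{L^2(\mu_n^k)}\le1-(1-\theta_n)^k\to0 .
\]
By \eqref{eq:crude}, replacing $\rho_n$ by $1$ changes $S_{n,M}(g_n)$ by $o(1)$ in $L^2(\bb P)$. After this replacement the sum is deterministic, and by \eqref{eq:mean} it equals $\sum_{k\le M}b_kb_k(n)/(w_kB_M)$. Since $K_n\ge M$ eventually, $S_{n,K_n}(g_n)\to B_M$ in probability. As $M$ is arbitrary, this contradicts the tightness of \eqref{eq:family}.
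\end{proof}

\subsection{Divergence along thin sets}\label{s:conv}

The construction needs estimates for $b_k(n)$ that remain valid when $k$ is comparable with $n$.

\begin{lem}\label{lem:charlier}
\begin{enumerate}[(i)]
\item For all $n\in\bb N_+$ and $s>0$,
\[
\sum_kb_k(n)^2e^{-ks}\le C(1+s^{-1/2}),\qquad\sum_kk\,b_k(n)^2e^{-2ks}\le Cs^{-3/2}.
\]
\item For each $\Gamma>0$ there are $s_0\in(0,1)$ and $D>0$ with the following property. If $p,n\in\bb N_+$, $D/p\le s\le s_0$, $|\ln(n/p)|\le\Gamma s$ and $1/s_0\le K\le\infty$, then
\[
\sum_{k\le K}b_k(p)b_k(n)e^{-ks}\ge c\,(s+1/K)^{-1/2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $G(p,n;s)=\sum_kb_k(p)b_k(n)e^{-ks}$ and $\zeta=e^{i\omega}-1$. Expanding $\zeta^k$ and using \eqref{eq:b2}, we find
\[
\frac1{2\pi}\int_{-\pi}^\pi e^{-ip\omega+p\zeta}\zeta^k\,d\omega=\sum_{j=0}^k\binom kj(-1)^{k-j}\Pi_p(p-j)=\Pi_p(p)\,p^{-k/2}\sqrt{k!}\,b_k(p).
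\]
Insert this expression for $b_k(p)$ into $G$, and sum the entire series \eqref{eq:b} under the integral. With $q=e^{-s}\sqrt{p/n}$, we obtain
\begin{equation}\label{eq:G}
G(p,n;s)=\frac1{2\pi\Pi_p(p)}\int_{-\pi}^\pi(1+\zeta)^{-p}e^{p\zeta}\,(1+q\zeta)^ne^{-nq\zeta}\,d\omega .
\end{equation}
We have $|1+q\zeta|^2=1+2(q^2-q)(1-\cos\omega)$. By $1+x\le e^x$, the modulus of the integrand is at most
\begin{equation}\label{eq:dom}
e^{-V(1-\cos\omega)},\qquad\text{where } V=p-nq^2=p(1-e^{-2s}).
\end{equation}
Hence $|G(p,n;s)|\le C(1-e^{-2s})^{-1/2}$, which gives the first bound in (i). The second follows from the first, because $ke^{-2ks}\le s^{-1}e^{-ks}$ for $s\le1$ and $ke^{-2ks}\le Ce^{-s}e^{-k/2}$ for $s\ge1$.

Next we claim that, for fixed $\Gamma$,
\begin{equation}\label{eq:asym}
\sqrt{2s}\,G(p,n;s)\to1\qquad\text{whenever } s\to0,\quad ps\to\infty,\quad|\ln(n/p)|\le\Gamma s .
\end{equation}
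In this regime $\ln q=O(s)$, $V\sim2ps\to\infty$ and $p\to\infty$. Eventually $q\le2$, and for $|\zeta|\le1/4$ the integrand in \eqref{eq:G} is the exponential of
\[
\sum_{j\ge2}\frac{(-\zeta)^j}j\,p\,(1-e^{-2s}q^{j-2})=\frac{V\zeta^2}2+O(ps|\zeta|^3).
\]
Here we used $|1-e^{-2s}q^{j-2}|=O(js2^j)$, uniformly in $j$. After the substitution $\omega=v/\sqrt V$, the integrand tends to $e^{-v^2/2}$. By \eqref{eq:dom} it is dominated by $e^{-2v^2/\pi^2}$. Since $\Pi_p(p)\sim(2\pi p)^{-1/2}$, we get $G\sim\sqrt{p/V}$, which is \eqref{eq:asym}.

To prove (ii), let $t=s+1/K$. For every $k\ge0$,
\[
e^{-1}\big(e^{-2kt}-e^{-1}e^{-kt}\big)\le e^{-1}\,\bb I\{kt\le1\}\le e^{-ks}\,\bb I\{k\le K\}\le e\cdot e^{-kt}.
\]
Also $b_k(p)b_k(n)\ge\frac12b_k(p)^2-\frac12(b_k(p)-b_k(n))^2$. So the sum in (ii) is at least
\[
\frac1{2e}\big[G(p,p;2t)-e^{-1}G(p,p;t)\big]-\frac e2\big[G(p,p;t)+G(n,n;t)-2G(p,n;t)\big].
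\]
We have $t\le2s_0$, $|\ln(n/p)|\le\Gamma t$ and $\min(p,n)\,t\ge De^{-\Gamma}$. By \eqref{eq:asym}, the last display multiplied by $\sqrt{2t}$ tends to $(2^{-1/2}-e^{-1})/(2e)>0$, uniformly as $s_0\to0$ and $D\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
We may assume that $\cl N$ is infinite. In this proof the constants may depend on $c_1$, $c_2$ and the measure $\nu$ constructed below, but not on $n$, $p$, $j$, $x$ or $y$.

Take $s_0$ and $D$ from Lemma \ref{lem:charlier}(ii) with $\Gamma=2/c_1$, and enlarge $D$ so that $D\ge c_2$. Put
\[
s_p(x)=D/p+|x-x_p|/2,\qquad p(y)=\min\{p:\ x_p\ge y\}\quad(y>x_1).
\]
Assumption \ref{asu2} gives $0\le x_{p(y)}-y\le2c_2/p(y)$ and $|x_n-x_p|\ge c_1|\ln(n/p)|$. Therefore
\begin{equation}\label{eq:s}
\frac{|x-y|}2\le s_{p(y)}(x)\le\frac{|x-y|}2+\frac{2D}{p(y)},\qquad|\ln(n/p)|\le\Gamma s_p(x_n).
\end{equation}
After removing finitely many elements of $\cl N$, we may assume that $K_n\ge1/s_0$ for $n\in\cl N$, and that every $y\in\bigcup_jA_j$ satisfies $y>x_1$ and $4D/p(y)\le s_0$.

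\medskip\noindent\textbf{Step 1. Construction of $h$.}
Since $\cl N$ is thin, we can choose $\lambda_j\ge1$ such that $\lambda_j\le\lambda_{j+1}\le2\lambda_j$, $\lambda_j\to\infty$ and $\sum_j\lambda_j^2\Cp(A_j)<\infty$. Let $\nu=\sum_j\lambda_j\nu_{A_j}$, a finite measure. By \eqref{eq:equil},
\begin{equation}\label{eq:Unu}
U\nu(y)\le\sqrt2\sum_{|i-j|\le4}\lambda_i+\nu(\bb R)\le C\lambda_j\qquad\text{for }y\in[j-1,j+2].
\end{equation}
In particular, $\nu(U\nu)\le C\sum_j\lambda_j^2\Cp(A_j)<\infty$.

For $p\in\bb N_+$, define $v_p\in H$ by
\[
v_p^{(k)}=\frac{b_k(p)\,e^{-kD/p}}{\sqrt{k!}}\,m_p^{-k/2}\,\bb I_{E_p^k}.
\]
Since $\mu(E_p\cap E_{p'})/\sqrt{m_pm_{p'}}=e^{-|x_p-x_{p'}|/2}$, we have
\[
\langle v_p,v_{p'}\rangle_H=\sum_kb_k(p)b_k(p')\exp\big\{-k\big(D/p+D/p'+|x_p-x_{p'}|/2\big)\big\}.
\]
For $p=p(y)$ and $p'=p(y')$, the expression in parentheses is at least $|y-y'|/2$. Lemma \ref{lem:charlier}(i) and the Cauchy--Schwarz inequality give
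\[
|\langle v_{p(y)},v_{p(y')}\rangle_H|\le C(1+|y-y'|^{-1/2}).
\]
The right side is integrable with respect to $\nu\otimes\nu$. Hence the series
\[
h=\int v_{p(y)}\,\nu(dy):=\sum_p\nu\{y:p(y)=p\}\,v_p
\]
converges in $H$. From now on, let $n\in\cl N$ and $j=\lfloor x_n\rfloor$.

\medskip\noindent\textbf{Step 2. The mean is large.}
By \eqref{eq:mean},
\[
\E S_{n,K_n}(v_p)=\sum_{k\le K_n}b_k(p)b_k(n)e^{-ks_p(x_n)}.
\]
We claim that, for all $y\in\bigcup_iA_i$,
\begin{equation}\label{eq:low}
\E S_{n,K_n}(v_{p(y)})\ge c\,(|x_n-y|+\Delta_n)^{-1/2}-C .
\end{equation}
Write $p=p(y)$ and $s=s_p(x_n)$. If $s\le s_0$, then Lemma \ref{lem:charlier}(ii) applies, by \eqref{eq:s}. In this case $1/p\le e^\Gamma/n$, so $s+1/K_n\le C(|x_n-y|+\Delta_n)$, and \eqref{eq:low} follows. If $s>s_0$, then $|x_n-y|>s_0$ by \eqref{eq:s}, while $|\E S_{n,K_n}(v_p)|\le C$ by Lemma \ref{lem:charlier}(i). So \eqref{eq:low} holds in this case too.

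The average of $|z-y|^{-1/2}$ over $z\in J_n$ is at most $C(|x_n-y|+\Delta_n)^{-1/2}$. By \eqref{eq:equil}, $U\nu\ge\lambda_j$ a.e.\ on $J_n$. It follows that
\[
\lambda_j\le\frac1{\Delta_n}\int_{J_n}U\nu(z)\,dz\le C\int(|x_n-y|+\Delta_n)^{-1/2}\,\nu(dy).
\]
The map $S_{n,K_n}:H\to L^2(\bb P)$ is continuous, so integrating \eqref{eq:low} against $\nu$ gives
\begin{equation}\label{eq:first}
\E S_{n,K_n}(h)\ge c\lambda_j-C .
\end{equation}

\noindent\textbf{Step 3. The second moment is of matching size.}
Since $\bar\mu_t(E_p)=t\wedge m_p$, we have
\[
\sigma_{v_p}(e^x)=\sum_kb_k(p)^2e^{-2kD/p}e^{-k(x_p-x)_+}.
\]
Differentiating in $x$ and applying Lemma \ref{lem:charlier}(i), we get, for a.e.\ $x$,
\[
\varphi_{v_p}(x)^2=\bb I\{x<x_p\}\sum_kk\,b_k(p)^2e^{-2ks_p(x)}\le Cs_p(x)^{-3/2}.
\]
The subadditivity of $g\mapsto\varphi_g$ extends to series converging in $H$, because $\int\varphi_g^2\,dx\le\|g\|_H^2$. By \eqref{eq:s} we conclude that
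\begin{equation}\label{eq:phi}
\varphi_h(x)\le C\int|x-y|^{-3/4}\,\nu(dy)\qquad\text{for a.e. }x .
\end{equation}
By \eqref{eq:phi}, \eqref{eq:comp} and \eqref{eq:Unu}, the second term of $\Lambda_{n,K_n}(h)$ is at most $CU\nu(x_n)\le C\lambda_j$.

For the first term we use the classical star--triangle identity
\[
\int_{\bb R}\frac{dx}{|x-z|^{1/2}|x-y|^{3/4}|x-y'|^{3/4}}=\frac C{|z-y|^{1/4}|z-y'|^{1/4}|y-y'|^{1/2}},
\]
which reduces to \eqref{eq:comp} under the substitution $x=z+1/v$. Take $z=x_n$, and note that $2|z-y|^{-1/4}|z-y'|^{-1/4}\le|z-y|^{-1/2}+|z-y'|^{-1/2}$. Then \eqref{eq:phi} gives
\[
\int_{\bb R}\frac{\varphi_h(x)^2}{|x-x_n|^{1/2}}\,dx\le C\int\frac{U\nu(y)}{|x_n-y|^{1/2}}\,\nu(dy)\le C\lambda_j\,U\nu(x_n)+C\nu(U\nu)\le C\lambda_j^2 .
\]
In the middle step we split the integral at $|x_n-y|=1$ and used \eqref{eq:Unu}. Proposition \ref{prop:key} now yields
\begin{equation}\label{eq:second}
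\|S_{n,K_n}(h)\|_2\le C\lambda_j .
\end{equation}

\noindent\textbf{Step 4. Conclusion.}
The Paley--Zygmund inequality $\bb P(Z\ge\E Z/2)\ge(\E Z)^2/(4\E Z^2)$ holds for every square integrable $Z$ with $\E Z>0$. By \eqref{eq:first} and \eqref{eq:second}, there is $c>0$ such that
\[
\bb P\big(S_{n,K_n}(h)\ge c\lambda_{\lfloor x_n\rfloor}\big)\ge c
\]
for all large $n\in\cl N$. Since $\lambda_{\lfloor x_n\rfloor}\to\infty$, tightness fails along every infinite subset of $\cl N$.
\end{proof}

\end{document}
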